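\documentclass{article}
\usepackage{natbib,amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\EMD}{\mathrm{EMD}}
\newcommand{\err}{\mathrm{err}}

\begin{document}

\title{Optimal Earth Mover Recovery of Heat Sources\\ from Locally Private Sensor Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gilbert and McMillan bounded the Earth Mover error of recovering $k$ separated heat sources on an interval from $m$ sensors that add Gaussian noise to their readings. We determine the minimax error of this problem, for $k\ge 2$ sources of unknown strengths, in every dimension. Our upper and lower bounds agree up to a factor that depends only on the dimension, jointly in $k$, $m$, the diffusion time and the noise level. If the domain contains $N$ cells of one diffusion length, the rate changes form at $k=\sqrt N$. On the interval it then stops growing with $k$, and equals $\min\{1,\sigma/\sqrt m\}$ for total strength one. The optimal decoder follows Basis Pursuit Denoising with a step that returns the residual heat at a data-dependent scale. As a consequence, sensors can hide whether any given person is present and still reveal the shape of a large crowd.
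\end{abstract}

\section{Introduction}

Picture a long hall seen through a poor thermal camera. Each person is a faint smudge, and some smudges are too faint to tell from the grain of the image. A list of the people we can pick out will be short in every part of the hall, and these shortfalls add up. The grain behaves differently: it is as often warm as cold, so over a large region it mostly cancels. We should therefore be able to say how the crowd is distributed much more accurately than we can account for its members. This paper works out how much more accurately.

The question comes from the \emph{computational cloaking} of \citet{GM}. Their sensors add noise to protect the locations of heat sources, and an analyst recovers the sources up to a small Earth Mover Distance (EMD). Their main theorem bounds the recovery error on the unit interval. That bound does not improve as sensors are added, does not vanish with the noise, and is far from their lower bound. We replace both bounds by matching ones, in all dimensions.

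\subsection{Source Localization}

Fix a dimension $d$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide constants that depend only on $d$. A \emph{source measure} is a nonnegative measure $f_0=\sum_i a_i\delta_{x_i}$ on $[0,1]^d$, with total strength $M=\|f_0\|_1>0$. The positions need not lie on a grid. Heat diffuses for a time $T\in(0,1/2]$, and then $m=q^d$ sensors report
\[
\tilde y_j=(Af_0)_j+\sigma z_j,\qquad (Af)_j=\int (4\pi T)^{-d/2}e^{-|j/q-x|^2/4T}\,df(x),\qquad j\in\{1,\dots,q\}^d ,
\]
where the $z_j$ are independent standard Gaussians. For $d=1$ these are the measurements of \citet{GM}.

\begin{defn}
For nonnegative measures of equal mass, $\EMD(f,f')$ is the supremum of $\int\psi\,d(f-f')$ over $1$-Lipschitz $\psi$. The error of a nonnegative estimate $\hat f$ is
\[
\err(\hat f)=\EMD\big(f_0/\|f_0\|_1,\ \hat f/\|\hat f\|_1\big).
\]
If $\hat f=0$, its normalisation is taken to be any fixed probability measure on the cube.
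\end{defn}

We use three derived quantities throughout:
\[
L=(2T)^{-1/2},\qquad N=L^d,\qquad \eta=\frac{\sigma}{\sqrt{mN}} .
\]
Here $1/L$ is the diffusion length and $N$ counts the cells of that size. Up to a constant, $\eta$ is the standard error for the strength of one source at a known position. A source measure is \emph{separated} if its atoms are at mutual distance at least $\sqrt{2T}$. The largest possible number $k_{\max}$ of separated sources satisfies $N\le k_{\max}\lesssim N$.

\subsection{Differential Privacy}

A randomised algorithm $\mathcal A$ is $(\epsilon,\delta)$-differentially private if $\mathbb P(\mathcal A(f)\in E)\le e^\epsilon\,\mathbb P(\mathcal A(f')\in E)+\delta$ for all neighbouring $f,f'$ and all events $E$ \citep{DR}. What is protected depends on which pairs count as neighbours.

\begin{defn}
Two source measures are \emph{$\alpha$-neighbours} if they have equal mass and $\EMD(f,f')\le\alpha$. They are \emph{presence neighbours} if one is obtained from the other by adding a source of strength at most $1$.
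\end{defn}

The first notion is that of \citet{GM} and hides where a source is. The second hides whether it is there at all. In both cases each sensor perturbs its own reading.

\subsection{The Price of Cloaking, Precisely}

For $1\le k\le k_{\max}$ put
\begin{equation}\label{psi}
\Psi(k)=\begin{cases}
k\sqrt{\log(eN/k^2)} & k\le\sqrt N,\\
\sqrt N & k>\sqrt N,\ d=1,\\
\sqrt{N\log(ek^2/N)} & k>\sqrt N,\ d=2,\\
k^{1-2/d}N^{1/d} & k>\sqrt N,\ d\ge3 .
\end{cases}
\end{equation}
Up to constant factors, $\Psi$ is nondecreasing and is unchanged when $k$ is doubled. Under mild conditions on the sensor layout, Theorems \ref{main} and \ref{lower} show that the minimax value of $\E\,\err(\hat f)$, over separated measures with at most $k\ge2$ sources and total strength $M$, is of order
\begin{equation}\label{rate}
\min\Big\{1,\ \frac{\eta\,\Psi(k_*)}{M}\Big\},\qquad k_*=\min\{k,\lceil M/\eta\rceil\}.
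\end{equation}
No lower bound on the individual strengths and no upper bound on the noise is assumed. Section \ref{nosep} treats sources that are not separated.

\subsection{Related Work}

\citet{LOT} analysed $\ell_1$ recovery of one heat source, and \citet[Theorem 14]{GM} extended the analysis to $k$ separated sources. We compare with the latter in Section \ref{cube}.

The strongest guarantees we know for separated sources come from dual certificates. \citet[Theorem 2.7]{BFG} bound the error in the mass near each source, the second moment of the estimate about the sources, and the spurious mass, in terms of the $\ell_2$ norm of the noise. \citet{PKP} prove transport bounds of a related kind in any dimension. \citet{TBR}, for Fourier data, and \citet{BDDH}, for one-parameter dictionaries including the Gaussian, exploit the randomness of the noise. In our notation they obtain local errors that total about $k\eta$ times a logarithmic factor. Our Proposition \ref{pilot} is a variant of these results. Such estimates add local errors in absolute value, so they cannot give an EMD bound below $k\eta/M$. Once $k\gg\sqrt N$, the quantity $\Psi(k)$ is smaller than $k$ by a power of $k/\sqrt N$.

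Without separation the difficulty is to resolve sources within one diffusion length. \citet{ETTTT} study stability of nonnegative deconvolution, and \citet{HK}, \citet{WY} and \citet{HMLM} find optimal rates in mixture and Poisson models with a kernel of fixed width. We are concerned with the opposite effect, transport across many diffusion lengths.

Two known results explain the shape of \eqref{psi}. \citet{CCT} showed that the sum of a $k$-sparse vector in $\R^N$ can be estimated with error $k\sqrt{\log(1+N/k^2)}$ times the noise level, and no better. This is the case of a single Lipschitz test function with no blur, and our lower bound uses a prior like theirs within each block. The three cases for $k>\sqrt N$ come from optimal matching \citep{AKT}, and we use the Fourier argument of \citet{BL}. Our contribution is one decoder that is optimal for all Lipschitz test functions at once, from blurred samples of off-grid sources, together with the matching lower bound.

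The decoder borrows several familiar devices. Adding residuals back to an $\ell_1$ estimate is the idea of the debiased lasso \citep{ZZ}. Bandwidths that shrink where the signal is strong go back at least to \citet{Ab}. Projecting a noisy signed measure in a Lipschitz dual norm is used by \citet{HVZ}, and splitting Gaussian data into independent copies is folklore. \citet{Ghazi} study private sparse aggregation in EMD when the measurements can be designed. Here the physics fixes them.

\section{Privacy of Measurements and the Effective Noise Level}

It is convenient to measure lengths in units of $\sqrt{2T}$. The cube becomes $Q=[0,L]^d$, the sensors sit at the points $hj$ with $h=L/q$, and separated sources are at distance at least $1$. We always assume $h\le1$. Let $\phi$ be the standard Gaussian density on $\R^d$. The rescaled data $u=\tilde y/N$ satisfy
\[
u=\Phi f_0+\eta h^{-d/2}z,\qquad (\Phi f)_j=\int\phi(hj-x)\,df(x).
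\]
We give $\R^m$ the inner product $\langle u,v\rangle=h^d\sum_ju_jv_j$ and write $\|\cdot\|$ for its norm. In this inner product the noise is white with level $\eta$. We identify a measure on the unit cube with its dilate on $Q$, but EMD always refers to the unit cube.

\begin{prop}\label{privacy}
Let $\epsilon,\delta\in(0,1)$. There is a constant $C\ge 2$ such that releasing $\tilde y$ is $(\epsilon,\delta)$-differentially private for presence neighbours if $\eta\ge C\sqrt{\log(2/\delta)}/\epsilon$, and for $\alpha$-neighbours if $\eta\ge C\alpha L\sqrt{\log(2/\delta)}/\epsilon$.
\end{prop}

\begin{proof}
We have $\|\Phi\delta_x\|\lesssim1$ and $\|\Phi\delta_x-\Phi\delta_{x'}\|\lesssim|x-x'|$ for $x,x'\in Q$. The first bound gives sensitivity $O(1)$ for presence neighbours. Integrating the second over an optimal transport plan gives $O(\alpha L)$ for $\alpha$-neighbours. White Gaussian noise whose level exceeds $\sqrt{2\log(1.25/\delta)}/\epsilon$ times the sensitivity is $(\epsilon,\delta)$-differentially private \citep[Theorem A.1]{DR}.
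\end{proof}

These noise levels fix $\eta$ independently of $m$. Substituting them into \eqref{rate} gives the best accuracy available from the private readings.

\section{Recovery Algorithm}\label{algo}

The decoder is given $\tilde y$, $\sigma$, $T$, a bound $k$ on the number of sources, and a closed cube $\Omega$ that contains them. Set
\[
\Lambda=\sqrt{\log(e+N/k)},\qquad \ell_0=(N/k^2)^{1/d},\qquad R=2\log(e\Lambda).
\]
The decoder first draws independent standard Gaussian vectors $\xi^1,\xi^2,\xi^3\in\R^m$, with average $\bar\xi$, and forms $u^i=u+\sqrt3\,\eta h^{-d/2}(\xi^i-\bar\xi)$. A covariance computation shows that $u^1,u^2,u^3$ are independent observations of $\Phi f_0$ with noise level $\sqrt3\,\eta$.

\subsection{Basis Pursuit Denoising and Merging}

\textbf{Step 1.} With $\lambda=C_1\eta\Lambda$ for a large constant $C_1$, let $\nu$ minimise
\[
\tfrac12\|u^1-\Phi\nu\|^2+\lambda\|\nu\|_1
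\]
over nonnegative measures on $\Omega$.

\medskip\noindent
\textbf{Step 2.} Repeat the following for $t=1,\dots,k$. Among the closed balls of radius $1/10$ centred in $\Omega$, choose one that holds the most of what remains of $\nu$. Call it the \emph{small ball}, and call the concentric closed ball of radius $3/10$ the \emph{large ball}. Remove all the remaining mass from the large ball, and record its total $\tilde a_t$ and its barycentre $\tilde x_t$. The \emph{pilot estimate} is $\tilde f=\sum_t\tilde a_t\delta_{\tilde x_t}$, with zero terms omitted.

\subsection{Returning the Residual}

The penalty in Step 1 shrinks strong sources and erases weak ones. The lost heat is still in the residual, but so is the noise of all $N$ cells. We put the residual back, spreading each cell's share more widely the more that cell looks like pure noise.

Split $Q$ into $\lfloor L\rfloor^d$ congruent half-open cubes, the \emph{cells}, and name each by its centre $c$. For $y\in[0,1]^d$, let $K_{y,\ell}$ be the Gaussian measure with mean $y$ and covariance $\ell^2I$ if $0\le\ell<1$, and the zero measure if $\ell\ge1$. For a signed measure $\mu$ on $\R^d$ let
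\[
\|\mu\|_*=\sup\Big\{\int\psi\,d\mu:\ \psi\text{ is $1$-Lipschitz and vanishes outside }[-1,2]^d\Big\}.
\]
Like EMD, both $K_{y,\ell}$ and $\|\cdot\|_*$ use the coordinates of the unit cube.

\medskip\noindent
\textbf{Step 3.} For $i=2,3$ and each cell $c$ compute
\[
Y^i_c=h^d\sum_{hj\text{ in cell }c}(u^i-\Phi\tilde f)_j,\qquad w_c=\frac{\kappa}{\eta}\sum_{c'}e^{-|c-c'|}\,Y^2_{c'} ,
\]
where $\kappa>0$ is a constant small enough that $\mathrm{Var}(w_c\mid u^1)\le1$. Call $c$ \emph{marked} if it is within distance $R$ of an atom of $\tilde f$. Put
\[
\ell_c=\begin{cases}0&c\text{ marked},\\ \ell_0\,e^{-w_c^2/(4d)}&\text{otherwise},\end{cases}
\qquad\qquad F=\tilde f+\sum_cY^3_c\,K_{c/L,\,\ell_c}.
\]
\textbf{Step 4.} Output a nonnegative measure $\hat f$ on the cube that minimises $\|\hat f-F\|_*$.

\medskip
Steps 1 and 4 are convex programs and Steps 2 and 3 are explicit, so there is no search over supports. \emph{The algorithm without a pilot} means Steps 3 and 4 with $\tilde f=0$.

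A $1$-Lipschitz function on the cube that is bounded by $\sqrt d$ extends to a constant multiple of a test function for $\|\cdot\|_*$. Writing $\hat M=\|\hat f\|_1$, we get $|\hat M-M|\lesssim\|\hat f-f_0\|_*$. Since $f_0/M-\hat f/\hat M=(f_0-\hat f)/M+(\hat M-M)\hat f/(M\hat M)$, it follows that
\begin{equation}\label{project}
\err(\hat f)\lesssim\|\hat f-f_0\|_*/M\le2\|F-f_0\|_*/M .
\end{equation}
This also holds when $\hat f=0$, because $\|f_0\|_*\gtrsim M$.

\section{Diffusion on the Unit Interval and the Unit Cube}\label{cube}

For $K\ge1$ let $\Omega_K$ be the set of points of $[0,1]^d$ at distance at least $\min\{1/4,\sqrt{8T\log 2K}\}$ from the boundary. Let $C_0$ be a sufficiently large constant.

\begin{thm}\label{main}
Let $1\le k\le k_{\max}$. Suppose that $f_0$ has at most $k$ sources and that
\begin{enumerate}
\item $m^{1/d}\sqrt T\ge C_0\sqrt{\log 2k}$;
\item $|x_i-x_j|\ge\sqrt{2T}$ for $i\ne j$;
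\item the sources lie in $\Omega$, where $\Omega=[0,1]$ if $d=1$ and $\Omega=\Omega_k$ if $d\ge2$.
\end{enumerate}
Then for every $\sigma>0$ the algorithm of Section \ref{algo}, which does not use $M$, satisfies
\[
\E\,\EMD\Big(\frac{f_0}{\|f_0\|_1},\frac{\hat f}{\|\hat f\|_1}\Big)\lesssim\min\Big\{1,\frac{\eta\,\Psi(k)}{M}\Big\}.
\]
If $d=1$ or $k_*=k$, this is the rate \eqref{rate}. Otherwise \eqref{rate} is attained by the algorithm without a pilot, run with $k_*$ in place of $k$.
\end{thm}

The proof is in Section \ref{appendix}. Table \ref{table} gives the bound in the original variables.

\begin{table}[h]
\centering
\caption{The order of $\eta\Psi(k)$, where $N=(2T)^{-d/2}$.}\label{table}
\medskip
\begin{tabular}{ll}
\hline
Regime & $\eta\Psi(k)$\\
\hline\hline
$k\le\sqrt N$, any $d$ & $(\sigma/\sqrt m)\;k\,T^{d/4}\sqrt{\log(eN/k^2)}$\\
$k>\sqrt N$, $d=1$ & $\sigma/\sqrt m$\\
$k>\sqrt N$, $d=2$ & $(\sigma/\sqrt m)\sqrt{\log(ek^2/N)}$\\
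$k>\sqrt N$, $d\ge3$ & $(\sigma/\sqrt m)\,(k^2/N)^{1/2-1/d}$\\
\hline
\end{tabular}
\end{table}

To compare with \citet[Theorem 14]{GM}, take $k$ unit sources on the interval with gaps exceeding $\sqrt{2T}+2\Delta$. Their bound is at least of order
\[
\min\big\{1,\ k\sqrt T\,(\sigma+ke^{-\Delta^2/4T})\big\}.
\]
Ours is $\sigma T^{1/4}\sqrt{\log(eN/k^2)/m}$ for $k\le\sqrt N$ and $\sigma/(k\sqrt m)$ for larger $k$. It is already $O(\sigma\sqrt T)$ when $m=N\log(eN)$, and it decays like $m^{-1/2}$. It has no term that survives at $\sigma=0$, it allows $\Delta=0$, and it improves as $k$ grows.

There are some costs. Assumption 1 exceeds their condition $m\sqrt{T/2}>1$ by a factor $O(\sqrt{\log 2k})$, and we do not compute $C_0$. Our decoder needs a bound on $k$ and does more than Basis Pursuit Denoising. Our guarantee is in expectation. For $d\ge2$ we keep the sources away from the boundary so that little heat escapes the sensors.

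The next theorem shows that no decoder does better. For $d=1$ and $M=1$ it strengthens the lower bound $\min\{1/2,T^{3/2}\sigma/\sqrt m\}$ of \citet[Theorem 15]{GM}.

\begin{thm}\label{lower}
Let $2\le k\le k_{\max}$, $M>0$ and $m^{1/d}\sqrt{2T}\ge1$. Then
\[
\inf_{\hat f}\sup_{f_0}\E\,\err(\hat f)\gtrsim\min\Big\{1,\frac{\eta\,\Psi(k_*)}{M}\Big\}.
\]
The infimum is over all randomised estimators. The supremum is over separated measures on $[1/4,3/4]^d$ with at most $k$ sources and total strength $M$.
\end{thm}

The strengths are unknown here. We do not claim optimality on the smaller class in which they are known to be equal. The proof needs two facts about random signed measures, the first of which is also used for Theorem \ref{main}. For $0<\ell\le1$ and $n\ge1$ define
\[
\Gamma(\ell)=\begin{cases}1&d=1,\\ \log(e/\ell)&d=2,\\ \ell^{2-d}&d\ge3,\end{cases}
\qquad\qquad
H(n)=\begin{cases}\sqrt n&d=1,\\ \sqrt{n\log(en)}&d=2,\\ n^{1-1/d}&d\ge3.\end{cases}
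\]
Then $n\ell+\sqrt{n\Gamma(\ell)}\asymp H(n)$ at $\ell=n^{-1/d}$. Also, $\Psi(k)=\sqrt{N/J}\,H(J)$ when $J=k^2/N>1$.

\begin{lem}\label{fourier}
Let $\xi_i$ be finitely many independent centred random variables, $y_i\in[0,1]^d$ and $\ell_i\in[0,1)$. Let $\ell\in[0,1]$ be such that every $\ell_i'=\max\{\ell,\ell_i\}$ is positive. Then
\[
\E\Big\|\sum_i\xi_iK_{y_i,\ell_i}\Big\|_*\lesssim\ell\sum_i\E|\xi_i|+\Big(\sum_i\Gamma(\ell_i')\,\E\xi_i^2\Big)^{1/2}.
\]
\end{lem}

\begin{proof}
We follow \citet{BL}. Widening the $i$th Gaussian to standard deviation $\ell_i'$ moves it by $O(\ell)$ in $\|\cdot\|_*$, which accounts for the first term. Let $\mu$ be the widened sum. Test functions are bounded in the Sobolev space $W^{1,2}(\R^d)$, so Plancherel's theorem gives $\|\mu\|_*^2\lesssim\int|\hat\mu(\omega)|^2(1+|\omega|^2)^{-1}d\omega$. By independence, $\E|\hat\mu(\omega)|^2=\sum_ie^{-\ell_i'^2|\omega|^2}\E\xi_i^2$. Finally, $\int e^{-\ell_i'^2|\omega|^2}(1+|\omega|^2)^{-1}d\omega\lesssim\Gamma(\ell_i')$.
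\end{proof}

\begin{lem}\label{signs}
Divide $[0,1]^d$ into $J=r^d$ congruent cubes with centres $b$, and let $\varepsilon_b$ be independent uniform signs. Let $V_J=\E\sup_v\sum_b\varepsilon_bv(b)$, where $v$ ranges over the $1$-Lipschitz functions with $|v|\le1$. If $d\ge2$ or $J=1$, then $V_J\gtrsim H(J)$.
\end{lem}

\begin{proof}
The choice $v(b)=\varepsilon_b/(2r)$ gives $V_J\ge J^{1-1/d}/2$. This leaves only the case of $d=2$ and large $r$. We use the theorem of \citet{AKT}: for two independent samples $(X_i)$, $(X_i')$ of $J$ uniform points in the square, the shortest perfect matching between them has expected length at least a constant times $\sqrt{J\log J}$. By Kantorovich duality and symmetrisation, $\E\sup_v\sum_i\varepsilon_iv(X_i)\gtrsim r\sqrt{\log r}$ for independent signs $\varepsilon_i$. Moving each $X_i$ to the centre of its square changes the sum by at most $r$. So for large $r$,
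\[
\E\sup_v\sum_b\xi_bv(b)\gtrsim r\sqrt{\log r},\qquad\text{where }\ \xi_b=\sum_{i:\,X_i\text{ in square }b}\varepsilon_i .
\]
Given the $X_i$, the $\xi_b$ are independent and symmetric. Unconditionally $\E\xi_b^4\le6$. Fix $K\ge1$. The function $(t_b)\mapsto\E\sup_v\sum_bt_b\varepsilon_bv(b)$ is convex and even in each variable, so the variables $\xi_b1\{|\xi_b|\le K\}$ contribute at most $KV_J$. For the variables $\xi_b1\{|\xi_b|>K\}$, apply Lemma \ref{fourier} conditionally on the $X_i$ with $\ell=1/r$, and then Jensen's inequality. They contribute $O(r\sqrt{\log r}/K)$. Taking $K$ to be a large constant finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
By scaling we may take $M=1$. We work in the unit cube. If $L<16$ then $\Psi(k_*)\lesssim1$. Two single sources at distance $\min\{1/2,\eta\}$ then give Gaussian data whose means are $O(1)$ standard deviations apart, and the two-point bound proves the claim. So assume $L\ge16$.

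\emph{The prior.} Let $r\le L/16$ be a positive integer and $J=r^d$. Divide each of $U=[1/4,3/8]^d$ and $U'=[5/8,3/4]^d$ into $J$ congruent cubes, indexed by the points $b$ of Lemma \ref{signs}. Shrink each cube by a factor of two about its centre, and call the result a block. Blocks $b\ne b'$ of $U$ are at distance at least $|b-b'|/16\ge1/L$, and likewise in $U'$. In each block fix $n=\lfloor L/(16r)\rfloor^d\asymp N/J$ separated sites.

Choose an integer $1\le s\le n$ and a strength $a>0$ with
\begin{equation}\label{budget}
Js\le k-1,\qquad Jsa\le1 .
\end{equation}
In each block fix $s$ disjoint groups of $\lfloor n/s\rfloor$ sites. To \emph{fill} a block, put a source of strength $a$ at an independent uniform site of each group. Draw independent fair bits $\omega_b$. Fill block $b$ of $U$ if $\omega_b=1$, and block $b$ of $U'$ otherwise. Put the remaining strength $1-Jsa$ at the centre of the unit cube. The resulting measure $f$ is in the class of the theorem.

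\emph{Removing the blur.} We have $\langle\Phi\delta_x,\Phi\delta_{x'}\rangle\lesssim e^{-L^2|x-x'|^2/4}$. By Schur's test, $\Phi$ has operator norm at most a constant $C\ge1$ on the vectors of site strengths. Suppose we observe the strength at each site with independent Gaussian noise of level $\eta_1=\eta/C$. We can then simulate $u$: apply $\Phi$, add the known central source, and add Gaussian noise of covariance $\eta^2I-\eta_1^2\Phi\Phi^*\succeq0$. It suffices to prove the bound for these direct observations.

\emph{Each bit is hard to guess.} Suppose that
\begin{equation}\label{faint}
a^2\le\eta_1^2\log\Big(1+\frac{n}{20s^2}\Big).
\end{equation}
The $\chi^2$ divergence of the data of a filled block from those of an empty block is
\[
\Big(1+\frac{e^{a^2/\eta_1^2}-1}{\lfloor n/s\rfloor}\Big)^s-1\le e^{1/10}-1 ,
\]
so their total variation distance is below $1/4$. The laws of the data of the two blocks indexed by $b$, under $\omega_b=0$ and $\omega_b=1$, are therefore within $1/2$. Every guess of $\omega_b$ is wrong with probability at least $1/4$.

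Let $f'$, with bits $\omega'$, be a conditionally independent draw from the posterior. By the triangle inequality, every estimator has Bayes risk at least $\frac12\E\,\EMD(f,f')$. The differences $\omega_b-\omega_b'$ are independent, identically distributed and symmetric. If $\pi_b$ is the posterior mean of $\omega_b$, then
\[
\E|\omega_b-\omega'_b|=\E\,2\pi_b(1-\pi_b)\ge\E\min\{\pi_b,1-\pi_b\}\ge1/4 .
\]
For $v$ as in Lemma \ref{signs}, consider the function equal to $v(b)$ on block $b$ of $U$ and to $0$ on $U'$ and at the centre. It has a $16$-Lipschitz extension. Applying Jensen's inequality to the variables $|\omega_b-\omega_b'|$, we get, for $d\ge2$ or $J=1$,
\begin{equation}\label{bayes}
\E\,\EMD(f,f')\ge\frac{sa}{16}\,\E\sup_v\sum_b(\omega_b-\omega_b')v(b)\ge\frac{sa}{64}V_J\gtrsim sa\,H(J).
\end{equation}

\emph{The parameters.} Let $C_2\ge4$ be a large constant. Suppose first that $d=1$ or $k_*^2\le C_2N$. Take $J=1$ and $s=\min\{k-1,\lfloor\sqrt n\rfloor\}\asymp\min\{k,\sqrt N\}$, and let $a$ be as large as \eqref{budget} and \eqref{faint} allow. Then $sa\gtrsim\min\{1,\eta\Psi(s)\}\gtrsim\min\{1,\eta\Psi(k_*)\}$.

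Otherwise take $r=\lfloor(k_*^2/(C_2N))^{1/d}\rfloor\ge1$. Since $k_*\lesssim N$, we have $r\le L/16$ if $C_2$ is large. Take $s=\lfloor\sqrt n\rfloor$ and $a=\eta_1\sqrt{\log(21/20)}\le\eta$, so that \eqref{faint} holds. Also $Js\le\sqrt{JN}\le k_*/2\le k_*-1\le\min\{k-1,1/\eta\}$, which gives \eqref{budget}. The right side of \eqref{bayes} is of order $\eta\sqrt{N/J}\,H(J)\asymp\eta\Psi(k_*)$.
\end{proof}

\section{Sources Without Separation}\label{nosep}

People in a crowd do not keep a diffusion length apart. For all but very small $k$, this affects the error only below the scale $\sqrt T$.

\begin{thm}\label{crowd}
Let $1\le k\le k_{\max}$ and let $f_0$ be a nonnegative measure of mass $M$.
\begin{enumerate}
\item[(a)] Suppose that $M\le k\eta$, that $f_0$ is supported in $\Omega_k$, and that $m^{1/d}\sqrt T\ge C_0\sqrt{\log2k}$. Then the algorithm without a pilot has $\E\,\err(\hat f)\lesssim\eta\Psi(k)/M$.
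\item[(b)] Suppose that $k\ge(\log eN)^{3d^2}$, that $f_0$ has at most $k$ atoms, placed anywhere in $\Omega_N$, and that $m^{1/d}\sqrt T\ge C_0\sqrt{\log2N}$. Then a decoder that knows $M$ achieves $\E\,\err(\hat f)\lesssim\eta\Psi(k)/M+\sqrt T$.
\end{enumerate}
\end{thm}

The proof is in Section \ref{appendix}. \citet{GM} remark that hiding the existence of a source is usually incompatible with recovery in EMD. Part (a) shows that the two become compatible once the number of sources is large compared with $\sqrt{N\log(2/\delta)}/\epsilon$.

\begin{cor}
Calibrate the sensors for presence neighbours, with equality in Proposition \ref{privacy}. Let $f_0$ consist of $k\le N$ unit sources anywhere in $\Omega_k$, and let $m^{1/d}\sqrt T\ge C_0\sqrt{\log2k}$. If
\[
\gamma:=\frac{\eta\sqrt N}{k}=\frac{C\sqrt{N\log(2/\delta)}}{\epsilon k}\le1,
\]
then there is a decoder with expected error $O(\gamma)$ for $d=1$, $O(\gamma\sqrt{\log(e/\gamma)})$ for $d=2$, and $O(\gamma^{2/d})$ for $d\ge3$.
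\end{cor}

\begin{proof}
Here $M=k$ and $\eta\ge1$. Apply Theorem \ref{crowd}(a) with the parameter $\lceil k/\eta\rceil$, which is at most $k$ and is of order $\sqrt N/\gamma$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Abramson(1982)]{Ab}
I.~S. Abramson. On bandwidth variation in kernel estimates: a square root law. \emph{Ann. Statist.}, 10, 1982.

\bibitem[Ajtai et~al.(1984)]{AKT}
M.~Ajtai, J.~Koml\'os, and G.~Tusn\'ady. On optimal matchings. \emph{Combinatorica}, 4:259--264, 1984.

\bibitem[Bernstein and Fernandez-Granda(2019)]{BFG}
B.~Bernstein and C.~Fernandez-Granda. Deconvolution of point sources: a sampling theorem and robustness guarantees. \emph{Comm. Pure Appl. Math.}, 72, 2019. arXiv:1707.00808.

\bibitem[Bobkov and Ledoux(2021)]{BL}
S.~Bobkov and M.~Ledoux. A simple Fourier analytic proof of the AKT optimal matching theorem. \emph{Ann. Appl. Probab.}, 31, 2021. arXiv:1909.06193.

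\bibitem[Butucea et~al.(2022)]{BDDH}
C.~Butucea, J.-F. Delmas, A.~Dutfoy, and C.~Hardy. Off-the-grid learning of mixtures from a continuous dictionary. arXiv:2207.00171, 2022.

\bibitem[Collier et~al.(2017)]{CCT}
O.~Collier, L.~Comminges, and A.~B. Tsybakov. Minimax estimation of linear and quadratic functionals on sparsity classes. \emph{Ann. Statist.}, 45, 2017. arXiv:1502.00665.

\bibitem[Dwork and Roth(2014)]{DR}
C.~Dwork and A.~Roth. The algorithmic foundations of differential privacy. \emph{Found. Trends Theor. Comput. Sci.}, 9:211--407, 2014.

\bibitem[Eftekhari et~al.(2021)]{ETTTT}
A.~Eftekhari, J.~Tanner, A.~Thompson, B.~Toader, and H.~Tyagi. Sparse non-negative super-resolution: simplified and stabilised. \emph{Appl. Comput. Harmon. Anal.}, 50, 2021. arXiv:1804.01490.

\bibitem[Ghazi et~al.(2023)]{Ghazi}
B.~Ghazi, J.~He, K.~Kohlhoff, R.~Kumar, P.~Manurangsi, V.~Navalpakkam, and N.~Valliappan. Differentially private heatmaps. In \emph{AAAI}, 2023.

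\bibitem[Gilbert and McMillan(2017)]{GM}
A.~C. Gilbert and A.~McMillan. Local differential privacy for physical sensor data and sparse recovery. arXiv:1706.05916, 2017.

\bibitem[He et~al.(2023)]{HVZ}
Y.~He, R.~Vershynin, and Y.~Zhu. Algorithmically effective differentially private synthetic data. In \emph{COLT}, 2023.

\bibitem[Heinrich and Kahn(2018)]{HK}
P.~Heinrich and J.~Kahn. Strong identifiability and optimal minimax rates for finite mixture estimation. \emph{Ann. Statist.}, 46, 2018.

\bibitem[Hundrieser et~al.(2025)]{HMLM}
S.~Hundrieser, T.~Manole, D.~Litskevich, and A.~Munk. Local Poisson deconvolution for discrete signals. arXiv:2508.00824, 2025.

\bibitem[Li et~al.(2014)]{LOT}
Y.~Li, S.~Osher, and R.~Tsai. Heat source identification based on $\ell_1$ constrained minimization. \emph{Inverse Problems and Imaging}, 2014.

\bibitem[Poon et~al.(2023)]{PKP}
C.~Poon, N.~Keriven, and G.~Peyr\'e. The geometry of off-the-grid compressed sensing. \emph{Found. Comput. Math.}, 23, 2023.

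\bibitem[Tang et~al.(2015)]{TBR}
G.~Tang, B.~N. Bhaskar, and B.~Recht. Near minimax line spectral estimation. \emph{IEEE Trans. Inform. Theory}, 61, 2015.

\bibitem[Wu and Yang(2020)]{WY}
Y.~Wu and P.~Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.}, 48, 2020. arXiv:1807.07237.

\bibitem[Zhang and Zhang(2014)]{ZZ}
C.-H. Zhang and S.~S. Zhang. Confidence intervals for low dimensional parameters in high dimensional linear models. \emph{J. R. Stat. Soc. B}, 76, 2014.

\end{thebibliography}

\section{Appendix}\label{appendix}

We analyse the pilot first, then the residual step, and finally prove Theorems \ref{main} and \ref{crowd}. Lengths are measured in $Q$. The $C^r$ norm of a function is the largest supremum of its partial derivatives of order at most $r$.

\subsection{The Pilot Estimate}

The first lemma says that the sensors in one unit cube can imitate any smooth test function nearby. They need not surround it, so the boundary causes no difficulty at this stage.

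\begin{lem}\label{imitate}
For each $\varepsilon>0$ there are $h_\varepsilon,C_\varepsilon>0$ with the following property. Let $h\le h_\varepsilon$ and $y\in\R^d$, and let $\zeta$ be supported in $y+[-5,5]^d$ with $\|\zeta\|_{C^3}\le1$. Then there are weights $|v_j|\le C_\varepsilon$, vanishing unless $hj\in y+(0,1)^d$, such that
\[
\Big|\partial^\alpha\Big(\zeta(x)-h^d\sum_{j\in\Z^d}v_j\phi(hj-x)\Big)\Big|\le\varepsilon(1+|x-y|)^{-d-1}\qquad\text{for all }x\in\R^d,\ |\alpha|\le2 .
\]
\end{lem}

\begin{proof}
The functions $W*\phi$ with $W\in C_c^\infty((0,1)^d)$ are dense in the Schwartz space. Indeed, if a tempered distribution $U$ annihilates them, then the real-analytic function $U*\phi$ vanishes on $(0,1)^d$ and hence everywhere. Taking Fourier transforms gives $U=0$, and density follows from the Hahn--Banach theorem.

The admissible functions $\zeta(y+\cdot)$ form a precompact set in $C^2$. To any given accuracy, they are therefore approximated in $C^2$ by finitely many smooth functions supported in $[-6,6]^d$. So there is a finite family of functions $W$ such that each $\zeta(y+\cdot)$ is within $\varepsilon/2$ of some $W*\phi$ in the weighted norm of the statement. Put $v_j=W(hj-y)$. The sum in the statement is a Riemann sum for $(W*\phi)(x-y)$. Its error, with two derivatives, is at most $C_Wh\,e^{-|x-y|^2/4}$. Now take $h_\varepsilon$ small.
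\end{proof}

Let $f_0=\sum_i a_i\delta_{x_i}$ be separated with at most $k$ atoms, let $\nu$ be any finite nonnegative measure on $Q$, and write $e=\nu-f_0$. For $n\in\Z^d$ let $P_n=n+[-1,1]^d$ and
\[
D_n=\sup\Big\{\int\psi\,de:\ \|\psi\|_{C^2}\le1,\ \operatorname{supp}\psi\subset P_n\Big\}.
\]
This vanishes unless $n\in\{0,\dots,\lceil L\rceil\}^d$, and we consider only these $O(N)$ indices. Fix a smooth $\chi\ge0$ supported in $(-1,1)^d$ whose integer translates sum to $1$. Splitting a function $\psi\in C^2$ with this partition of unity gives
\begin{equation}\label{partition}
\Big|\int\psi\,de\Big|\lesssim\sum_n\|\psi\|_{C^2(P_n)}D_n .
\end{equation}
Also fix a smooth $\vartheta$ with $0\le\vartheta\le1$, equal to $1$ for $|x|\le1/4$ and supported in $|x|<1/2$. The functions $\vartheta_i=\vartheta(\cdot-x_i)$ have disjoint supports.

\begin{lem}\label{stability}
There is a constant $h_0\in(0,1/2]$ such that, for $h\le h_0$,
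\[
\|D\|_2\lesssim\|\Phi e\|\qquad\text{and}\qquad\|D\|_1\le3^de(Q)+O(\sqrt k\,\|D\|_2).
\]
\end{lem}

\begin{proof}
Let $\psi$ be admissible for $D_n$. As is usual in moment problems for positive measures, we pass to a majorant that touches $\psi$ at the sources. Fix a smooth $\varpi\ge0$ equal to $1$ on $[-1,1]^d$ and supported in $[-2,2]^d$. Put
\[
\psi^+(x)=\sum_{i:\,x_i\in n+[-2,2]^d}\vartheta_i(x)\big[\psi(x_i)+\nabla\psi(x_i)\cdot(x-x_i)+d\,|x-x_i|^2\big]+\Big(1-\sum_{\text{all }i}\vartheta_i(x)\Big)\varpi(x-n).
\]
Each bracket is at least $\psi(x)$ by Taylor's theorem, and $\varpi(x-n)\ge\psi(x)$. If $i$ is omitted from the first sum then $\psi=0$ on the support of $\vartheta_i$. Hence $\psi^+\ge\psi$, with equality at every source. Since $\nu\ge0$, we get $\int\psi\,de\le\int\psi^+de$. Moreover $\psi^+$ is supported in $n+[-3,3]^d$ and $\|\psi^+\|_{C^3}\lesssim1$.

Let $y$ have coordinates $\max\{n_l-2,0\}$, so that the cube $Q_n=y+(0,1)^d$ lies in $Q$. Apply Lemma \ref{imitate} to a constant multiple of $\psi^+$. Use Cauchy--Schwarz on the sum over sensors and \eqref{partition} on the remainder. This gives
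\[
D_n\lesssim C_\varepsilon\|1_{Q_n}\Phi e\|+\varepsilon\sum_{n'}(1+|n-n'|)^{-d-1}D_{n'},
\]
with an implied constant independent of $\varepsilon$. The cubes $Q_n$ have bounded overlap, so Young's inequality yields $\|D\|_2\lesssim C_\varepsilon\|\Phi e\|+\varepsilon\|D\|_2$. Taking $\varepsilon$ to be a small constant proves the first claim.

For the second, let $I_r$ be the set of indices within $\ell_\infty$ distance $r$ of a source, and let $\varrho=\sum_{n\in I_1}\chi(\cdot-n)$. Then $\varrho=1$ at the sources. If $n\notin I_3$ then $\varrho=0$ on $P_n$ and $D_n\le\nu(P_n)$. Therefore
\[
\sum_{n\notin I_3}D_n\le3^d\int(1-\varrho)\,d\nu=3^d\int(1-\varrho)\,de\le3^de(Q)+O\Big(\sum_{n\in I_1}D_n\Big).
\]
Since $|I_3|\lesssim k$, Cauchy--Schwarz gives $\sum_{n\in I_3}D_n\lesssim\sqrt k\,\|D\|_2$, which completes the proof.
\end{proof}

\begin{prop}\label{pilot}
Let $h\le h_0$, and let $f_0$ be separated with at most $k$ atoms in $\Omega$. Then
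\[
f_0-\tilde f=p+\sum_t\big(a'_t\delta_{x'_t}-\tilde a_t\delta_{\tilde x_t}\big),
\]
where $p$ is a sum of atoms of $f_0$, the index $t$ runs over the atoms of $\tilde f$, and $x'_t,\tilde x_t\in\Omega$ with $|x'_t-\tilde x_t|\le1$. Call the atoms of $p$ and the terms of the sum \emph{pieces}. The \emph{size} of an atom of $p$ is its mass, and the size of term $t$ is $b_t=|a'_t-\tilde a_t|+\tilde a_t|x'_t-\tilde x_t|$. Every unit ball meets $O(1)$ pieces. The total size $B$ and the largest size $B_\infty$ satisfy
\[
\E B\lesssim k\eta\Lambda,\qquad \E B_\infty\lesssim\sqrt k\,\eta\Lambda .
\]
\end{prop}

\begin{proof}
\emph{Step 1 of the algorithm.} Write $u^1=\Phi f_0+\sqrt3\,\eta h^{-d/2}z^1$ and $Z(x)=h^{d/2}\sum_jz^1_j\phi(hj-x)$. Let $Z_n=\|Z\|_{C^2(P_n)}$. By Sobolev embedding, $Z_n^2\lesssim\sum_{|\alpha|\le d+2}\int_{P_n}|\partial^\alpha Z|^2$. Each $\partial^\alpha Z(x)$ is a centred Gaussian with variance $O(1)$, so Jensen's inequality gives $\E\exp(Z_n^2/C)\le2$ for a constant $C$. Let $\tau$ be a large constant multiple of $\Lambda$, and let $\mathcal Z^2=\sum_n(Z_n-\tau)_+^2$. Then $\E\mathcal Z^2\lesssim N\exp(-\Lambda^2)\le k$.

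Compare the objective at $\nu$ and at $f_0$, and apply \eqref{partition}:
\[
\tfrac12\|\Phi e\|^2+\lambda e(Q)\le\sqrt3\,\eta\int Z\,de\le C\eta\big(\tau\|D\|_1+\mathcal Z\|D\|_2\big).
\]
Insert both bounds of Lemma \ref{stability} on the left, and choose $C_1$ so that $3^{-d}\lambda\ge2C\eta\tau$. We obtain
\[
\|D\|_2^2+\eta\Lambda\|D\|_1\lesssim\eta(\Lambda\sqrt k+\mathcal Z)\|D\|_2 .
\]
Thus $\|D\|_2\lesssim\eta(\Lambda\sqrt k+\mathcal Z)$ and $\|D\|_1\lesssim\eta(\Lambda\sqrt k+\mathcal Z)^2/\Lambda$. Hence $\E\|D\|_2\lesssim\sqrt k\,\eta\Lambda$ and $\E\|D\|_1\lesssim k\eta\Lambda$.

Call a family of nonnegative numbers \emph{controlled} if its sum is $O(\|D\|_1)$ and its maximum is $O(\|D\|_2)$. It remains to find a decomposition whose sizes are controlled.

\emph{Cores.} The \emph{core} $O_i$ of source $i$ is the closed ball of radius $1/10$ about $x_i$. Mass of $\nu$ outside the cores is \emph{stray}. The function $1-\sum_i\vartheta_i(x)(1-|x-x_i|^2)$ is nonnegative, vanishes at the sources, and is at least $1/100$ outside the cores. Testing $e$ against its product with $\chi(\cdot-n)$ shows that the stray mass, weighted by $\chi(\cdot-n)$, is $O(D_n)$. So the total stray mass is $O(\|D\|_1)$, and the stray mass in any unit ball is $O(\|D\|_2)$. Testing against $\vartheta_i$ and $(x-x_i)\vartheta_i$ now shows that the numbers
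\[
\epsilon_i=|\nu(O_i)-a_i|+\Big|\int_{O_i}(x-x_i)\,d\nu\Big|
\]
are controlled.

\emph{Step 2 of the algorithm.} A large ball meets at most one core, and contains that core if the small ball meets it. Say that round $t$ \emph{reaches} source $i$ if it is the first round whose large ball meets $O_i$. The source is then \emph{captured} if the small ball also meets $O_i$, and \emph{damaged} if not.

Let $m_t$ be the remaining mass in the small ball of round $t$. These masses come from disjoint parts of $\nu$. By the greedy choice, $\nu(O_i)\le m_t$ whenever $i$ has not been reached before round $t$. In a round that damages a source, all of $m_t$ is stray. So the masses $\nu(O_i)$ of the damaged sources are controlled.

There are $k$ rounds and at most $k$ sources, so we can assign to each unreached source its own round that reaches no source. In such a round $m_t$ consists of stray mass and mass from at most one damaged core. So the masses $\nu(O_i)$ of the unreached sources are controlled too. Let $p$ consist of the sources that are not captured. Their strengths $a_i\le\nu(O_i)+\epsilon_i$ are controlled.

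The mass removed in round $t$ consists of the whole core captured in that round, if there is one, and an extra mass $m_t'$. The extra mass is stray or comes from one damaged core, so the $m_t'$ are controlled. If round $t$ captures source $i$, put $(a'_t,x'_t)=(a_i,x_i)$. The large ball lies within $1/2$ of $x_i$, and $\tilde a_t(\tilde x_t-x_i)$ is the first moment about $x_i$ of the removed mass. Hence $b_t\le\epsilon_i+2m_t'$. If such a round removes no mass, then $a_i\le\epsilon_i$ and we put the source in $p$ instead. If round $t$ captures nothing, put $(a'_t,x'_t)=(0,\tilde x_t)$, so that $b_t=m_t'$.

Finally, the sources are separated, and the centres of the rounds with $m_t>0$ are more than $1/5$ apart. A round with $m_t=0$ removes nothing. So a unit ball meets $O(1)$ pieces.
\end{proof}

We will use the following consequence of the definition of size. If a function and its Lipschitz constant are both bounded by $A_0$ on the convex hull of the support of a piece, then its integral against the piece is at most $A_0$ times the size in absolute value.

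\subsection{The Residual Step}

Put $\beta=\min\{1,\ell_0\}\sqrt{\log(e+\ell_0)}$. For $1\le k\le k_{\max}$ we have
\begin{equation}\label{facts}
k\Lambda/L+\sqrt k\,\Lambda+k\beta\lesssim\Psi(k).
\end{equation}
For $k\le\sqrt N$ this follows from $\Lambda\lesssim L$, $\Lambda^2\lesssim k\log(eN/k^2)$ and $\log(e+\ell_0)\lesssim\log(eN/k^2)$. For $k>\sqrt N$ it follows from $\Lambda\lesssim(N/k)^{2/d}=L\ell_0$, $k\Lambda^2\lesssim N\le\Psi(k)^2$ and $k\ell_0\le\Psi(k)$.

Define
\[
G_c(x)=h^d\sum_{hj\text{ in cell }c}\phi(hj-x),\qquad S=\sum_cG_c .
\]
Thus $S(x)$ is the amount of heat that the sensors register from a unit source at $x$. For $h\le1/2$ we have $G_c(x)+|\nabla G_c(x)|\lesssim e^{-|x-c|^2/4}$ everywhere, and $G_c\gtrsim1$ on the closure of cell $c$.

\begin{prop}\label{residual}
Let $h\le h_0$ and $1\le k\le k_{\max}$. Consider either of the following cases.
\begin{enumerate}
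\item[(i)] $f_0$ and $\tilde f$ are as in Proposition \ref{pilot}, and $X=\Lambda$.
\item[(ii)] $\tilde f=0$, the measure $f_0\ge0$ has at most $k$ atoms or has mass at most $k\eta$, and $X=\max\{1,M/(k\eta)\}$.
\end{enumerate}
Then, with $k_0=\min\{N,k\log^d(eX)\}$,
\[
\E\|F-f_0\|_*\lesssim\eta\big(\Psi(k)+kX/L+H(k_0)\big)+\E\|(S-1)(f_0-\tilde f)\|_* .
\]
\end{prop}

\begin{proof}
In case (ii) set $p=f_0$ and $B=M$; there are no terms $b_t$ and no marked cells. In both cases $\E B\lesssim k\eta X$. Write $g=f_0-\tilde f$, $\theta_c=\int G_c\,dg$ and $K_c=K_{c/L,\ell_c}$. Given $u^1$, the variables $Y^i_c-\theta_c$ are independent centred Gaussians with variance $O(\eta^2)$.

In the coordinates of $Q$, a test function $\psi$ for $\|\cdot\|_*$ is bounded by $3/2$ and is $(1/L)$-Lipschitz. We have the identity
\begin{align*}
\int\psi\,d(F-f_0)={}&\sum_c(Y^3_c-\theta_c)\int\psi\,dK_c+\sum_c\theta_c\Big(\int\psi\,dK_c-\psi(c)\Big)\\
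&+\int\sum_c\big(\psi(c)-\psi(x)\big)G_c(x)\,dg(x)+\int\psi\,(S-1)\,dg .
\end{align*}
The last term appears in the statement. The integrand of the third term has supremum and Lipschitz constant $O(1/L)$. That term is therefore $O(B/L)$, with expectation $O(k\eta X/L)$. We call the first two terms the noise and the bias.

\emph{The means of the $w_c$.} Write $\theta_c=\theta_c^++\theta_c^0$, where $\theta_c^+=\int G_c\,dp\ge0$. Put
\[
\mu_c=\E(w_c\mid u^1),\qquad\mu_c^+=\frac\kappa\eta\sum_{c'}e^{-|c-c'|}\theta^+_{c'},\qquad\mu_c^0=\frac\kappa\eta\sum_{c'}e^{-|c-c'|}|\theta^0_{c'}| .
\]
Then $|\mu_c-\mu_c^+|\le\mu_c^0$, $\theta_c^+\lesssim\eta\mu_c^+$ and $|\theta_c^0|\lesssim\eta\mu_c^0$. The decay of $G_c$ gives $|\theta_c^0|\lesssim\sum_tb_te^{-|c-\tilde x_t|^2/8}$, and hence $\mu_c^0\lesssim\sum_t(b_t/\eta)e^{-|c-\tilde x_t|}$. Since $e^{-R/2}=1/(e\Lambda)$,
\begin{equation}\label{tail}
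\E\sum_{c\text{ unmarked}}\mu_c^0\lesssim e^{-R/2}\,\E\sum_tb_t/\eta\lesssim k .
\end{equation}
If $p=\sum_ia_i\delta_{x_i}$, the upper and lower bounds on $G_c$ also give
\begin{equation}\label{visible}
\mu_c^+\asymp\sum_i(a_i/\eta)\,e^{-|c-x_i|}.
\end{equation}

\emph{The bias.} Uniformly in $\psi$ we have $|\int\psi\,dK_c-\psi(c)|\lesssim\min\{1,\ell_c\}$, so marked cells contribute nothing. A Gaussian $w$ with mean $\mu$ and variance at most $1$ satisfies $\E e^{-w^2/(4d)}\le e^{-\mu^2/(4d+2)}$. For unmarked $c$ it follows that
\[
\E\big(\min\{1,\ell_c\}\mid u^1\big)\le\rho(|\mu_c|),\qquad\text{where }\ \rho(\mu)=\min\{1,\ell_0e^{-\mu^2/(4d+2)}\}.
\]
On $[0,\infty)$ the function $\rho$ is nonincreasing and $(1+\mu)\rho(\mu)\lesssim\beta$. If $\mu_c^0\ge\mu_c^+/2$ then $|\theta_c|\lesssim\eta\mu_c^0$. Otherwise $|\mu_c|\ge\mu_c^+/2$. In both cases
\[
|\theta_c|\,\rho(|\mu_c|)\lesssim\eta\beta\mu_c^0+\theta_c^+\rho(\mu_c^+/2).
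\]
By \eqref{tail}, the first term has expected sum $O(k\eta\beta)$ over the unmarked cells. If $p$ has mass at most $k\eta$, then $\sum_c\theta_c^+\lesssim k\eta$, and the second term also sums to $O(k\eta\beta)$. If $p$ has at most $k$ atoms, then \eqref{visible} gives $a_i\lesssim\eta\,e^{|c-x_i|}\mu_c^+$ for every $i$ and $c$, so
\[
\sum_c\theta_c^+\rho(\mu_c^+/2)\lesssim\eta\sum_i\sum_cG_c(x_i)\,e^{|c-x_i|}\,\mu_c^+\rho(\mu_c^+/2)\lesssim k\eta\beta .
\]
By \eqref{facts}, the bias contributes $O(\eta\Psi(k))$.

\emph{The noise in cold cells.} Call $c$ \emph{cold} if it is unmarked and $|\mu_c|\le1$, and \emph{hot} otherwise. Condition on $u^1$ and $u^2$, and apply Lemma \ref{fourier} with $\ell=0$ to the cold cells that have $\ell_c<1$. By Jensen's inequality, their contribution is at most a constant times
\[
\eta\Big(\E\sum_{c\text{ cold},\ \ell_c<1}\Gamma(\ell_c)\Big)^{1/2}.
\]
For a cold cell, $\E((\ell_0/\ell_c)^d\mid u^1)=\E(e^{w_c^2/4}\mid u^1)\lesssim1$. If $k\le\sqrt N$ we use $\Gamma(\ell_c)\le\ell_c^{-d}$, and the expected sum is $O(N\ell_0^{-d})=O(k^2)$. If $k>\sqrt N$ then $\ell_0<1$ and $\Gamma(\ell_c)\le\Gamma(\ell_0)(\ell_0/\ell_c)^d$, so the expected sum is $O(N\Gamma(\ell_0))$. Both bounds are $O(\Psi(k)^2)$.

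\emph{The noise in hot cells.} A hot cell is marked, or is unmarked with $\mu_c^0>1/2$, or has $\mu_c^+>1/2$. There are $O(k\log^d(eX))$ cells of the first kind. By \eqref{tail}, the expected number of the second kind is $O(k)$. If $p$ has mass at most $k\eta$, then $\sum_c\mu_c^+\lesssim k$, so there are $O(k)$ of the third kind. If $p$ has at most $k$ atoms, then by \eqref{visible} their number is at most a constant times
\[
\sum_i\sum_c\min\{1,(a_i/\eta)e^{-|c-x_i|}\}\lesssim\sum_i\log^d(e^d+a_i/\eta).
\]
The function $s\mapsto\log^d(e^d+s)$ is concave on $[0,\infty)$ and $\E\sum_ia_i\lesssim k\eta X$, so this has expectation $O(k\log^d(eX))$. There are at most $N$ cells in all. Hence the number $n_{\rm hot}$ of hot cells satisfies $\E n_{\rm hot}\lesssim k_0$.

Condition on $u^1$ and $u^2$ again, and apply Lemma \ref{fourier} with $\ell=k_0^{-1/d}$ to the hot cells that have $\ell_c<1$. Their contribution is at most a constant times
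\[
\eta\,\E\Big(\ell\,n_{\rm hot}+\sqrt{n_{\rm hot}\Gamma(\ell)}\Big)\lesssim\eta H(k_0).\qedhere
\]
\end{proof}

\begin{lem}\label{count}
Let $X\ge1$ satisfy $kX/L\lesssim\Psi(k)$. If $X\le\Lambda$ or $k\ge(\log eN)^{3d^2}$, then $H(k_0)\lesssim\Psi(k)$.
\end{lem}

\begin{proof}
Since $\Psi(k)\lesssim k\sqrt{\log eN}$, the hypothesis gives $\log(eX)\lesssim\log(eN)$.

Let $k\le\sqrt N$. If $k\ge(\log eN)^{3d^2}$, use $H(n)\lesssim n^{1-1/(3d)}$ to get $H(k_0)\lesssim k^{1-1/(3d)}\log^d(eN)\le k\le\Psi(k)$. Otherwise $X\le\Lambda$ and $\log(eN/k^2)\gtrsim\log(eN)$. Then $H(k_0)\lesssim k\log^d(e\Lambda)\lesssim k\Lambda\lesssim\Psi(k)$.

Let $k>\sqrt N$. For $d=1$ we have $H(k_0)\le\sqrt N$. For $d=2$ we have $H(k_0)\lesssim\sqrt N$ if $k\le N^{3/4}$, and $H(k_0)\le H(N)\lesssim\Psi(k)$ if $k>N^{3/4}$. For $d\ge3$ the hypothesis reads $X\lesssim(N/k)^{2/d}$, so
\[
H(k_0)\le k^{1-1/d}\log^d(eX)\lesssim k^{1-1/d}(N/k)^{1/d}=\Psi(k).\qedhere
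\]
\end{proof}

\subsection{Proofs of the Upper Bounds}

It remains to bound the term involving $S-1$. By Poisson summation,
\[
h^d\sum_{j\in\Z^d}\phi(hj-x)=\sum_{n\in\Z^d}e^{-2\pi^2|n|^2/h^2}\cos(2\pi n\cdot x/h).
\]
Every lattice point $hj$ that is not a sensor lies outside the interior of $Q$. So for $x\in Q$,
\begin{equation}\label{leak}
|S(x)-1|+|\nabla S(x)|\lesssim e^{-1/h^2}+e^{-\operatorname{dist}(x,\partial Q)^2/4}.
\end{equation}
Suppose that $m^{1/d}\sqrt T\ge C_0\sqrt{\log2K}$. For large $C_0$ this gives $h\le h_0$ and $e^{-1/h^2}\le1/K$. Points of $\Omega_K$ are at distance at least $\min\{L/4,2\sqrt{\log2K}\}$ from $\partial Q$. If $f_0$ and $\tilde f$ are supported in the convex set $\Omega_K$, it follows that
\begin{equation}\label{leak2}
\E\|(S-1)(f_0-\tilde f)\|_*\lesssim\Big(\frac1K+\frac1L\Big)\E B\lesssim\Big(\frac1K+\frac1L\Big)k\eta X .
\end{equation}

\begin{proof}[Proof of Theorem \ref{crowd}]
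For (a), apply Proposition \ref{residual}(ii), where $X=1$. By \eqref{facts}, Lemma \ref{count} and \eqref{leak2} with $K=k$, every term is $O(\eta\Psi(k))$. Now use \eqref{project}.

For (b), the decoder first adds independent noise to raise the level to $\eta'=\max\{\eta,M/(L\Psi(k))\}$, and then runs the algorithm without a pilot. With $X=\max\{1,M/(k\eta')\}$ we have $kX/L\lesssim\Psi(k)$. Proposition \ref{residual}(ii), Lemma \ref{count} and \eqref{leak2} with $K=N$ give $\E\|F-f_0\|_*\lesssim\eta'\Psi(k)\le\eta\Psi(k)+M/L$. Again use \eqref{project}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Apply Proposition \ref{residual}(i). By \eqref{facts} and Lemma \ref{count},
\[
\E\|F-f_0\|_*\lesssim\eta\Psi(k)+\E\|(S-1)(f_0-\tilde f)\|_* .
\]
For $d\ge2$, \eqref{leak2} with $K=k$ bounds the last term by $O(\eta\Lambda+k\eta\Lambda/L)$, which is $O(\eta\Psi(k))$ by \eqref{facts}.

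For $d=1$ there is no margin, but $\partial Q$ has only two points and each unit interval meets $O(1)$ pieces. Summing \eqref{leak} over the pieces gives $\|(S-1)(f_0-\tilde f)\|_*\lesssim B/k+B_\infty$. By Proposition \ref{pilot} and \eqref{facts}, its expectation is $O(\sqrt k\,\eta\Lambda)=O(\eta\Psi(k))$.

The displayed bound of the theorem now follows from \eqref{project} and $\err(\hat f)\le\sqrt d$.

Finally, suppose that $k_*=\lceil M/\eta\rceil<k$. If $d=1$, then either $k_*>\sqrt N$ and $\Psi(k_*)=\Psi(k)$, or $\eta\Psi(k_*)\ge\eta k_*\ge M$. In both cases the bound just proved is at most a constant times \eqref{rate}. If $d\ge2$, then $M\le k_*\eta$ and $\Omega_k\subset\Omega_{k_*}$, so Theorem \ref{crowd}(a) applies with $k_*$ in place of $k$ and gives \eqref{rate}.
\end{proof}

\end{document}
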